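# Recovering the Spectral Shape of a Gaussian Time Series after Unknown Censoring or Another Unknown Memoryless Modification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spectral estimators for a censored time series assume that censoring is independent of the series and that censoring indicators are recorded. We study the case where the mechanism is unknown. A stationary Gaussian series $X_t$ passes, one term at a time, through an unknown random channel whose output satisfies $\mathbb E[X_t|Y_t]\not\equiv0$. The output may be a single bit.

We prove that the law of the output determines both the spectral density and the channel, up to a change of sign and a transfer of Gaussian white noise between them. This holds for every spectral density that is not analytic. If the channel annihilates no Hermite polynomial, it holds for every series that is not a finite moving average. For such a series under right censoring with sufficient follow-up, the autocorrelations are identified exactly. Censoring may depend arbitrarily on the current value, and no indicators are needed.

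If some transformation of the data in a given Hilbert ball is unbiased for $X_t$, it need not be known. When the spectral density is bounded and one autocorrelation is small but nonzero, we estimate the spectral shape at the minimax rate of direct observations over analytic and Sobolev classes.

**Key Words:** Spectral Density; Time Series; Dependent Censoring; Identifiability; Hermite Expansion; Minimax

## 1. Introduction

Cycles in a time series appear as peaks of its spectral density. For a stationary series $X_t$ with mean zero, variance one and autocorrelations $\rho_j$, this density is

$$g(\lambda)=(2\pi)^{-1}+\pi^{-1}\sum_{j\ge1}\rho_j\cos(j\lambda),\qquad \lambda\in[-\pi,\pi].\tag{1}$$

Efficient estimation of $g$ is well understood for direct observations (Efromovich, 1998), and several modifications of the data have been studied. Efromovich (2014) treated missing observations. Zeger and Brookmeyer (1986) and Park et al. (2007) fitted parametric models to censored series. Cambanis and Masry (1978) recovered a Gaussian covariance after a known nonlinearity, Jia et al. (2023) after a monotone map to counts, and Issartel and Roueff (2026) after a privacy mechanism. Wu and Efromovich (2020), the starting point of this article, considered a right-censored Gaussian series. They weighted the uncensored observations by an estimated censoring survival function and stated a mean integrated squared error (MISE) bound of order $\ln(n)/n$.

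Those weights require recorded indicators and independent censoring. Independence is the more serious requirement. For independent lifetimes it cannot be tested, and without it the lifetime distribution is not identified (Tsiatis, 1975). The usual remedies are a known copula (Zheng and Klein, 1995) or a parametric model (Czado and Van Keilegom, 2023).

Dependence between observations is known to identify some latent models. Allman et al. (2009) and Gassiat et al. (2016) showed this for finitely many hidden states. For a continuous hidden variable, Hu and Schennach (2008) assumed injective conditional expectation operators. Gassiat et al. (2020) assumed additive independent noise, and Hälvä et al. (2021) an injective map followed by such noise. These assumptions exclude, for example, a Gaussian series seen only through its censoring indicators, because the relevant operator then has rank two.

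We ask whether the spectrum survives when the modification is unknown and is assumed only to act on each $X_t$ separately, in the same way, and with $\mathbb E[X_t|Y_t]\not\equiv0$. The main result, Theorem 1, finds all models that produce the same data. It requires either a non-analytic spectral density, or infinitely many nonzero autocorrelations and a generic condition on the channel. The only ambiguity in $g$ is then its white noise level, so the location, order and relative prominence of its peaks are identified. To our knowledge, no earlier result gives this without injectivity or a structural model for the channel. Theorem 3 shows that the rate $\ln(n)/n$ also survives, provided that an unknown unbiased transformation exists and some autocorrelation is small but nonzero.

Section 2 describes the model and the estimator. Section 3 treats identifiability and consistency, and Section 4 gives the MISE bounds. Examples are in Section 5 and proofs in Section 6.

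## 2. Methodology

A *channel* is a Markov kernel $K$ from $\mathbb R$ to a standard Borel space $\mathcal Y$. A *model* is a pair $(\rho,K)$ that generates the observations as follows.

**Assumption 1.** *$\{X_t\}$ is a stationary Gaussian series with mean zero, variance one and a spectral density $g$. Given this series, the $Y_t$ are independent with laws $K(X_t,\cdot)$.*

An unknown mean, scale or marginal transformation is absorbed into $K$. The leading example is right censoring,

$$T_t=h(X_t),\qquad V_t=\min(T_t,C_t),\qquad \Delta_t=I(T_t\le C_t).\tag{2}$$

Here $h$ is continuous and strictly increasing. The $C_t\in(-\infty,\infty]$ are conditionally independent given the series, and the law of $C_t$ depends on $X_t$ in an arbitrary, time-invariant way. The observation $Y_t$ may be $(V_t,\Delta_t)$, or $V_t$ alone, or $\Delta_t$ alone.

One ambiguity cannot be avoided. Let $Z$ be standard normal, let $0<|c|\le1$, and suppose that

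$$\tilde\rho_j=c^2\rho_j\quad(j\ge1),\qquad K(x,\cdot)=\mathbb E\,\tilde K\big(cx+\sqrt{1-c^2}\,Z,\cdot\big)\quad\text{for a.e. }x.\tag{3}$$

Then $(\rho,K)$ and $(\tilde\rho,\tilde K)$ produce the same data, because the same white noise is counted as part of the channel in one model and as part of the series in the other. We call (3) a *transfer of noise*. It gives $\tilde g=c^2g+(1-c^2)/(2\pi)$. For nonconstant $g\in L^2$ it preserves the *spectral shape*

$$g^\circ(\lambda):=\frac{g(\lambda)-(2\pi)^{-1}}{\|g-(2\pi)^{-1}\|_{L^2}}=\frac{\sum_{j\ge1}\rho_j\cos(j\lambda)}{(\pi\sum_{j\ge1}\rho_j^2)^{1/2}}.\tag{4}$$

Ignoring the channel does not preserve the shape. Let $H_k$ be the monic Hermite polynomials for the standard normal law, and put $a_k=\mathbb E[H_k(X_0)f(Y_0)]$. Mehler's formula gives

$$\operatorname{Cov}(f(Y_0),f(Y_j))=\psi(\rho_j),\qquad \psi(x):=\sum_{k\ge1}a_k^2x^k/k!,\qquad j\ge1.\tag{5}$$

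Thus the autocorrelations are distorted by an unknown power series.

### 2.1 Estimation with an unknown unbiased transformation

Under independent censoring with survival function $G>0$, the variable $V_t\Delta_t/G(V_t)$ is conditionally unbiased for $T_t$ (Koul et al., 1981). Wu and Efromovich (2020) use its sample autocovariances. We look for such a transformation through the serial dependence of the data.

Fix a feature map $\phi$ from $\mathcal Y$ to a separable Hilbert space, and consider the transformations $\langle b,\phi(y)\rangle$. Let $\Gamma_j$ be the covariance operator of $\phi(Y_0)$ and $\phi(Y_j)$. If $\langle b,\phi(Y_t)\rangle$ is unbiased for $X_t$, then all the vectors $\Gamma_jb$, $j\ge1$, are parallel. Joint eigenvectors of lagged covariances are a familiar tool in blind source separation (Harmeling et al., 2003).

Given a cutoff $J\le n/2$ and a radius $B$, the estimator has three steps. Operators carry the operator norm.

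1. Let $\bar\phi$ be the sample mean of $\phi(Y_1),\dots,\phi(Y_n)$, projected onto the unit ball. For $1\le j\le J$ compute
$$\hat\Gamma_j=\frac1{n-j}\sum_{t=1}^{n-j}\phi(Y_t)\otimes\phi(Y_{t+j})-\bar\phi\otimes\bar\phi,\qquad \hat\gamma_j(b)=\langle b,\hat\Gamma_jb\rangle .$$

2. Let $(\hat b,\hat m)$ minimize, over $\|b\|\le B$ and $\|m\|\le1$,
$$\mathcal L(b,m)=\sum_{j=1}^J\Big\{\|\hat\Gamma_jb-\hat\gamma_j(b)m\|^2+\big(\|\hat\Gamma_j\|-|\hat\gamma_j(b)|\big)_+^2\Big\}.\tag{6}$$

3. Define $\hat g^\circ$ by (4), with $\rho_j$ replaced by $\hat\gamma_j(\hat b)I(j\le J)$ and with $0/0=0$.

The first term in (6) asks for parallel vectors. The second excludes transformations that are unbiased for a higher Hermite polynomial, whose autocovariances decay too quickly. The minimum is attained in the span of $\phi(Y_1),\dots,\phi(Y_n)$, so step 2 is a finite-dimensional problem, although not a convex one.

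## 3. Identifiability

Some condition on the channel is necessary. For instance, $|X_t|$ has the same law as a process under $g(\lambda)$ and under $g(\lambda+\pi)$. We exclude this as follows.

**Assumption 2.** *$\mathbb E[X_0|Y_0]$ is not almost surely zero.*

The next assumption is imposed only on the true model.

**Assumption 3.** *At least one of the following holds.*

*(a) The spectral density is not analytic, that is, $\limsup_j|\rho_j|^{1/j}=1$.*

*(b) Infinitely many $\rho_j$ are nonzero, and for every $k\ge1$ the variable $\mathbb E[H_k(X_0)|Y_0]$ is not almost surely zero.*

The channel condition in (b) is much weaker than injectivity. Take any channel whose output is not independent of its input, and feed it $X_t+\mu$. Then the condition holds for all but countably many $\mu$. Indeed, for a suitable bounded $f$, the function $Q(\mu)=\mathbb E_\mu f(Y_0)$ is entire, nonconstant and bounded on $\mathbb R$. Hence each derivative $Q^{(k)}(\mu)=\mathbb E_\mu[H_k(X_0)f(Y_0)]$ has at most countably many zeros.

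**Theorem 1.** *Let $(\rho,K)$ satisfy Assumptions 1–3, and let $(\tilde\rho,\tilde K)$ satisfy Assumptions 1 and 2. The two models give the same law to $\{Y_t\}$ if and only if they are related, in one order or the other, by a transfer of noise (3).*

A channel that begins by adding Gaussian noise can produce the same outputs from every input. A censored value never exceeds the true one, and this removes the remaining ambiguity.

**Corollary 1.** *Consider the models (2) that satisfy Assumption 1, have $Y_t=V_t$, and have sufficient follow-up: $\mathbb P(V_0>h(x))>0$ for every $x$. Suppose that infinitely many $\rho_j$ are nonzero. Within this class, the law of $\{V_t\}$ determines $g$ and the conditional law of $V_t$ given $X_t$. Within the subclass where $\mathbb P(\Delta_0=1|X_0)>0$ almost surely, it also determines $h$, the law of $\{T_t\}$, and $\mathbb P(\Delta_0=1|X_0)$.*

Identifiability leads to consistent estimation.

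**Theorem 2.** *There is an estimator of $g^\circ$ that is consistent in $L^2$ for every model satisfying Assumptions 1–3 and $\sum_j j^\epsilon\rho_j^2<\infty$ for some $\epsilon>0$. For the models of Corollary 1 with the same summability, there is an $L^2$-consistent estimator of $g$ itself.*

Theorem 1 leaves two cases open: finite moving averages, and analytic spectral densities seen through a channel that annihilates some $H_k$ with $k\ge2$.

## 4. Asymptotic Upper and Lower Bounds

The following assumption takes the place of independent censoring, recorded indicators and the moment condition on the weights.

**Assumption 4.** *$\mathbb E\|\phi(Y_0)\|^4\le1$, and there is an unknown $b_0$ with $\|b_0\|\le B$ such that $\mathbb E[\langle b_0,\phi(Y_0)\rangle|X_0]-X_0$ is constant.*

The vector $b_0$ need not be unique, and the channel need not be injective.

**Theorem 3.** *Let Assumptions 1 and 4 hold, let $2\pi g\le M$, and let $J\le n/2$. Suppose that $0<|\rho_l|\le(8B^4)^{-1}$ for some $1\le l\le J$. Then, with an absolute constant $C$, the estimator of Section 2.1 satisfies*

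$$\mathbb E\int_{-\pi}^{\pi}(\hat g^\circ-g^\circ)^2d\lambda\le\frac{C}{\rho_l^2}\Big(\frac{B^8M^3J}{n}+\sum_{j>J}\rho_j^2\Big).\tag{7}$$

The estimator does not use $l$. Unless the series is a finite moving average, such a lag exists for all large $J$.

**Corollary 2.** *Fix $\tau>0$. Consider the models that satisfy Assumptions 1 and 4, $2\pi g\le M$, and $\tau\le|\rho_l|\le(8B^4)^{-1}$ for some $l$.*

*(i) Over those with $|\rho_j|\le Re^{-rj}$ for $j\ge1$, where $r>0$, the cutoff $J=\lceil\ln(n)/(2r)\rceil$ gives maximal MISE $O(\ln(n)/n)$.*

*(ii) Over those with $\sum_j j^{2\alpha}\rho_j^2\le R$, where $\alpha>1/2$, the cutoff $J=\lceil n^{1/(2\alpha+1)}\rceil$ gives maximal MISE $O(n^{-2\alpha/(2\alpha+1)})$.*

*If $M\ge2$ and $\tau$ is small enough, no estimator of $g^\circ$ has a better rate over these spectral densities, even when $X_1,\dots,X_n$ are observed.*

The cutoff depends on the smoothness, and we do not obtain a sharp constant. We claim no rate when Assumption 4 fails, as it does for binary data.

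## 5. Examples

**Dependent censoring without indicators.** Let $Y_t=V_t=\min(X_t,C_t)$ with $\mathbb EV_0^6<\infty$. Define features in $L^2(\mathbb R)$ by

$$\langle b,\phi(v)\rangle=\kappa\int_0^v(1+|u|)b(u)\,du,$$

with $\kappa>0$ small enough that $\mathbb E\|\phi(V_0)\|^4\le1$. Every Lipschitz function vanishing at zero has this form.

Put $G(u|x)=\mathbb P(C_0>u|X_0=x)$. Suppose that $G$ and $\partial_xG$ are continuous, that $G(x|x)\ge p_0>0$, and that $|\partial_xG(u|x)|\le k(u)$ for $u\le x$ with $k$ integrable. The regression of $f(V_0)$ on $X_0$ has derivative one when

$$G(x|x)f'(x)+\int_{-\infty}^x\partial_xG(u|x)f'(u)\,du=1 .$$

Picard iteration solves this Volterra equation with $|f'|\le p_0^{-1}\exp(\|k\|_1/p_0)$. Thus Assumption 4 holds for a suitable $B$, whatever the direction or form of the dependence. Under independence, $f$ is the transformation of Leurgans (1987).

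**The designs of Wu and Efromovich (2020).** Their simulations use ARMA series with normal or Laplace censoring. Follow-up is sufficient. By Corollary 1, the autocorrelations remain identified after the indicators are discarded and independence is no longer assumed.

**Indicators alone.** Let $Y_t=I(X_t\le C_t)$, where, unknown to the statistician, $C_t$ is $N(\mu,1)$ and independent of the series. Then $\mathbb E[H_k(X_0)Y_0]$ is a nonzero multiple of $H_{k-1}(\mu/\sqrt2)$. Zeros of Hermite polynomials are algebraic integers, so the channel condition in Assumption 3(b) holds whenever $\mu^2/2$ is rational and not an integer. This includes the values $\mu=2.1$ and $\mu=0.8$ of those simulations. The pattern of censoring then determines the spectral shape of any ARMA series that is not a finite moving average. For $\mu=0$, Theorem 1 applies only to non-analytic spectral densities.

## 6. Proofs

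### 6.1 Preliminaries

Let $q$ be bounded and measurable, and let $\xi\sim N(0,\Sigma)$ be indexed by a finite set $S$. Moving the shift into the normal density shows that $\mathbb E\prod_{s\in S}q(\xi_s+z_s)$ is jointly analytic in the positive definite matrix $\Sigma$ and in $z\in\mathbb C^S$. For $s\ne t$, differentiating it in the covariance of $\xi_s$ and $\xi_t$ is the same as applying $\partial_{z_s}\partial_{z_t}$ (Plackett, 1954). Under Assumption 1, all covariance matrices of the series are positive definite and $\rho_t\to0$.

**Lemma 1.** *Let $q$ be bounded and not a.e. constant. Let $\mathbb E_x$ refer to a standard bivariate normal pair $(\xi,\xi')$ with correlation $x\in(-1,1)$. For either fixed sign, the function $z\mapsto\mathbb E_x[q(\xi+z)q(\xi'\pm z)]$ on $\mathbb R$ determines $x$.*

*Proof.* For the plus sign, average over $z\sim N(0,1)$. This produces a pair with variances 2 and correlation $(1+x)/2>0$. By Mehler's formula, the expectation is strictly increasing in $x$.

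For the minus sign, suppose that $x>y$ give the same function. Let $U_x\sim N(0,(1+x)/2)$, and put $P_x(w)=\mathbb E[q(U_x+w)q(U_x-w)]$. This function is bounded and continuous. The half-sum and half-difference of $\xi,\xi'$ are independent, so

$$P_x*N\big(0,\tfrac{1-x}2\big)=P_y*N\big(0,\tfrac{1-y}2\big).$$

Gaussian convolution is injective on bounded functions. Hence $P_x(0)=\mathbb EP_y(W)$ with $W\sim N(0,(x-y)/2)$. Taking $W$ independent of $U_y$, this reads

$$\mathbb E\,q(U_x)^2=\mathbb E[q(U_y+W)q(U_y-W)].$$

Both $U_y+W$ and $U_y-W$ have the law of $U_x$, so $q(U_y+W)=q(U_y-W)$ almost surely. This pair has a positive joint density, and therefore $q$ is a.e. constant, a contradiction. ∎

### 6.2 Proof of Theorem 1

Sufficiency was explained after (3). Suppose that the two laws agree. The idea is that a distant observation acts on a block of the series as a small shift of its mean. Repeating this operation differentiates the unknown channel.

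**Step 1: two kinds of tails.** We distinguish two cases.

*Case A.* For every $L$ there are arbitrarily large $t$ with $\rho_t\ne0$ and $\max_{|s|\le L}|\rho_{t+s}|\le2|\rho_t|$. A diagonal argument then gives $t_m\to\infty$ such that

$$\rho_{t_m-s}/\rho_{t_m}\to v_s\quad(s\in\mathbb Z),\qquad v_0=1,\quad |v_s|\le2 .\tag{8}$$

*Case B.* There are $L$ and $t_*$ such that every $t\ge t_*$ with $\rho_t\ne0$ has $|\rho_{t+s}|>2|\rho_t|$ for some $|s|\le L$. Iterating gives $|\rho_t|\le2^{-(t-t_*)/L}$. Thus Assumption 3(a) fails, and 3(b) holds.

In Case B put $\theta=2^{-1/(2L)}$ and $p_t=|\rho_t|\theta^{-t}$, so that $p_t\to0$. Let $\mathcal T=\{t_1<t_2<\cdots\}$ consist of the $t\ge t_*$ with $p_t=\max_{t'\ge t}p_{t'}$. This set is infinite, and

$$\rho_t\ne0,\qquad |\rho_{t+s}|\le\theta^s|\rho_t|\qquad(t\in\mathcal T,\ s\ge0).\tag{9}$$

For large $t\in\mathcal T$, the neighbor supplied by Case B has $p_{t+s}>\sqrt2\,p_t$. So $s<0$, and a maximizer of $p$ over $[t+s,\infty)$ lies in $\mathcal T\cap[t-L,t)$. Hence $t_{m+1}-t_m\le L$ for all large $m$.

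**Step 2: normalization.** For a bounded measurable $f$, put

$$q(x)=\int f(y)K(x,dy),\qquad Q(z)=\mathbb E\,q(X_0+z),\qquad F_S(z)=\mathbb E\prod_{s\in S}q(X_s+z_s).$$

Then $Q^{(k)}(0)=a_k$ and $F_S(0)=\mathbb E\prod_{s\in S}f(Y_s)$. Mehler's formula gives

$$F_{\{0,s\}}(z_0,z_s)=\sum_{k\ge0}Q^{(k)}(z_0)Q^{(k)}(z_s)\rho_s^k/k!.\tag{10}$$

For fixed $S$ write $u_t=(\rho_{t-s})_{s\in S}$. As $t\to\infty$, Plackett's identity gives

$$F_{S\cup\{t\}}(z,w)=F_S(z)Q(w)+\langle u_t,\nabla F_S(z)\rangle Q'(w)+O(|u_t|^2).\tag{11}$$

The remainder is locally uniform in complex $(z,w)$, so (11) may be differentiated.

Tildes refer to the second model. Call $f$ *admissible* if $a_0a_1\tilde a_1\ne0$ and, in Case B, all $a_k$ are nonzero. Each condition removes a proper closed subspace from the Banach space of bounded measurable functions. By Baire's theorem the admissible functions are dense.

Fix an admissible $f$ and put $c=a_1/\tilde a_1$. Rewrite the second model with the series $\tilde X_t/c$ and the function $\tilde q(c\,\cdot)$, and mark the resulting quantities by stars:

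$$\rho_j^*=\tilde\rho_j/c^2,\qquad Q^*(z)=\tilde Q(cz),\qquad a_k^*=c^k\tilde a_k,\qquad F_S^*(z)=\tilde F_S(cz).$$

Formulas (5), (10) and (11) hold for the starred quantities, and $a_0^*=a_0$, $a_1^*=a_1$. Put $\Lambda_S=F_S-F_S^*$. Equality of the laws gives

$$\Lambda_S(0)=0\quad\text{for every finite }S.\tag{12}$$

In particular $\psi(\rho_t)=\psi^*(\rho_t^*)$. Both power series have derivative $a_1^2\ne0$ at zero. Therefore

$$\rho_t^*=\chi(\rho_t)\ \text{ for large }t,\qquad \chi(x):=(\psi^*)^{-1}(\psi(x))=x+O(x^2).\tag{13}$$

This first-order relation is the usual effect of Hermite rank one (Taqqu, 1975). It allows us to use the same $u_t$ in (11) for both models.

Steps 3–5 prove the following claim:

$$Q=Q^*,\ \text{ and each }\Lambda_{\{0,j\}},\ j\ge1,\text{ vanishes on one of the lines }z_j=\pm z_0 .\tag{14}$$

**Step 3: proof of (14) in Case A.** Let $\mathcal V$ be the linear span of the translates $v^{(i)}=(v_{s-i})_s$ of the sequence in (8). For $e\in\mathcal V$, let $D_e=\sum_s e_s\partial_{z_s}$. We show by induction on $N$ that

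$$D_{e^1}\cdots D_{e^k}\Lambda_S(0)=0\quad\text{for all }k\le N,\text{ all finite }S\text{ and all }e^1,\dots,e^k\in\mathcal V.\tag{15}$$

For $N=0$ this is (12). Taking $S=\{0\}$ and all directions equal to $v$ shows that (15) implies $a_k=a_k^*$ for $k\le N$.

Assume (15), and put $\eta=a_{N+1}-a_{N+1}^*$. Subtract the two versions of (11) at $t=t_m+i$. Apply $D_{e^1}\cdots D_{e^N}$ at the origin, with the derivatives acting on all variables of $S\cup\{t\}$. The left side vanishes by (15). So does the contribution of $F_SQ-F_S^*Q^*$, by (15) and the Leibniz rule.

Now divide by $\rho_{t_m}$. The remainder tends to zero because the sequences $e^1,\dots,e^N$ are bounded, and $u_t/\rho_{t_m}$ tends to $v^{(i)}$ on $S$. In the Leibniz expansion of the remaining term, the two models cancel in the limit unless none or all of the $N$ derivatives fall on $Q'$. We obtain

$$a_1D_{e^1}\cdots D_{e^N}D_{v^{(i)}}\Lambda_S(0)+\eta\,\Big(\prod_{k=1}^Ne^k_{t_m+i}\Big)D_{v^{(i)}}F_S(0)\longrightarrow0 .\tag{16}$$

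For $N=0$ we already know that $\eta=0$. For $N\ge1$, take $S=\{s\}$, $i=0$ and all $e^k=v$. Then (16) becomes

$$a_1\eta\,v_s\big(v_s^N+v_{t_m}^N\big)\to0\qquad\text{for every }s.$$

Suppose that $\eta\ne0$. The choice $s=0$ gives $v_{t_m}^N\to-1$. It follows that $v_s^N=1$ whenever $v_s\ne0$. Thus $v_s^N\ge0$ for all $s$, which contradicts $v_{t_m}^N\to-1$. Hence $\eta=0$, and (16) gives (15) for $N+1$.

By analyticity, $Q=Q^*$, and $\Lambda_{\{0,j\}}$ vanishes on the space $\{(e_0,e_j):e\in\mathcal V\}$. If this space is $\mathbb R^2$, we are done. Otherwise it is the line through $(1,v_j)$, and $v_{s+j}=v_jv_s$ for all $s\in\mathbb Z$. Since $v$ is bounded in both directions and $v_0=1$, this forces $v_j=\pm1$. This proves (14).

**Step 4: $Q=Q^*$ in Case B.** Put $A(x)=\sum_{k\ge0}a_ka_{k+1}x^k/k!$. By (10), both first partial derivatives of $F_{\{0,s\}}$ at the origin equal $A(\rho_s)$. Apply (11) and (12) to the sites $0,s,s+t$, where $s\ge1$ is fixed and $t\to\infty$ in $\mathcal T$. This gives

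$$a_1(\rho_t+\rho_{t+s})\big(A(\rho_s)-A^*(\rho_s^*)\big)=O(\rho_t^2).$$

By (9), $|\rho_t+\rho_{t+s}|\ge(1-\theta)|\rho_t|$. Hence $A(\rho_s)=A^*(\rho_s^*)$ for every $s\ge1$. The nonzero $\rho_s$ accumulate at zero, so $A=A^*\circ\chi$ near zero.

Suppose that $k\ge2$ is the first index with $a_k\ne a_k^*$. Then $\psi-\psi^*=O(x^k)$, so $\chi(x)=x+O(x^k)$ and $A-A^*=O(x^k)$. But the coefficient of $x^{k-1}$ in $A-A^*$ is $a_{k-1}(a_k-a_k^*)/(k-1)!$, which is nonzero. This contradiction proves $Q=Q^*$. By (13), $\rho_t^*=\rho_t$ for all large $t$.

**Step 5: the remaining lags in Case B.** A further argument is needed because $\psi$ may fail to be one-to-one. Fix $j\ge1$ and put $\Phi=\Lambda_{\{0,j\}}$. We show that $\Phi\equiv0$. Suppose instead that $\Phi$ vanishes at the origin to finite order $d$.

Add the sites $j+t$ and $-t'$, with large $t,t'\in\mathcal T$. Their covariances with the sites $0,j$, and with each other, are the same in both models:

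$$u=(\rho_{t+j},\rho_t),\qquad w=(\rho_{t'},\rho_{t'+j}),\qquad \zeta=\rho_{t+t'+j}.$$

As a function of $(u,w,\zeta)$, the difference of the two four-site expectations is analytic near the origin. By Plackett's identity, (10) and $Q=Q^*$, it equals

$$\Xi(u,w,\zeta)=\sum_{k+l\ge d}\frac{c_{kl}(\zeta)}{k!\,l!}D_u^kD_w^l\Phi(0),\qquad c_{kl}(\zeta)=\sum_{i\ge0}a_{k+i}a_{l+i}\frac{\zeta^i}{i!}.\tag{17}$$

Note that $c_{kl}(0)=a_ka_l\ne0$. Applying (12) to four sites and to three sites gives

$$\Xi(u,w,\zeta)=0,\qquad \Xi(u,0,0)=0.\tag{18}$$

The function $\Xi(\cdot,0,0)$ is not identically zero, since its leading term is $a_0a_dD_u^d\Phi(0)/d!$. We use the Newton–Puiseux theorem (Wall, 2004, Chapter 2) in the following form. Near the origin, the zeros $(x,y)$ with $y\ne0$ of a nonzero analytic function lie on finitely many branches. On each branch $y$ has a fixed sign and $x$ is a convergent power series in $|y|^{1/p}$, for a common integer $p$.

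Discard the branches that contain only finitely many of our points $u$. Put $\alpha=|\rho_t|$ and $\beta=|\rho_{t'}|$. The vector $w$ is the point $u$ for the time $t'$, with its coordinates interchanged. By (9), on any two remaining branches,

$$u=u(\alpha)=\alpha\bar u+O(\alpha^{1+1/p}),\qquad w=w(\beta)=\beta\bar w+O(\beta^{1+1/p}),$$

where $\bar u=(\omega,\pm1)$, $\bar w=(\pm1,\omega')$ and $|\omega|,|\omega'|<1$. These two vectors are linearly independent. Hence there is a smallest $l\le d$ with $D_{\bar u}^{d-l}D_{\bar w}^l\Phi(0)\ne0$.

Let $\ell_m=-\ln|\rho_{t_m}|$. By (9), $\ell_{m+i}\ge\ell_m+i\ln(1/\theta)$. There are two possibilities.

*(i) For every $i$, $\liminf_m\ell_{m+i}/\ell_m=1$.* We can then choose pairs $t,t'\to\infty$ in $\mathcal T$ with $\beta/\alpha\to0$ and $\ln\beta/\ln\alpha\to1$. Pass to a subsequence on which both branches are fixed. Since $\zeta\to0$, formula (17) gives

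$$\Xi(u,w,\zeta)=(C_0+o(1))\,\alpha^{d-l}\beta^l+O(\alpha^{d+1/p}),\qquad C_0\ne0 .$$

The remainder is of smaller order because $\beta=\alpha^{1+o(1)}$. This contradicts (18).

*(ii) For some $i$ and $\epsilon>0$, $\ell_{m+i}\ge(1+\epsilon)\ell_m$ for all large $m$.* Iterate this inequality, and use (9) and the bounded gaps of $\mathcal T$. We obtain $s_0$ such that $|\rho_{t'+s}|\le|\rho_{t'}|^{d+1}$ for all $s\ge s_0$ and all large $t'\in\mathcal T$.

Take $t$ and $t'$ on one fixed branch. Then $\Xi(u(\alpha),w(\beta),0)$ is a convergent power series in $\alpha^{1/p}$ and $\beta^{1/p}$, with a nonzero coefficient at $\alpha^{d-l}\beta^l$. The coefficient of $\beta^l$ is therefore nonzero for all small $\alpha>0$. Fix a correspondingly large $t\ge s_0$. As $t'\to\infty$,

$$|\Xi(u,w,0)|\ge C_1\beta^d\ \ (C_1>0),\qquad \Xi(u,w,\zeta)-\Xi(u,w,0)=O(|\zeta|)=O(\beta^{d+1}).$$

This again contradicts (18). Thus $\Phi\equiv0$, and (14) holds in Case B.

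**Step 6: conclusion.** By (14), $a_k=c^k\tilde a_k$ for all $k$. If $|c|\le1$, comparison of Hermite coefficients gives $q(x)=\mathbb E\,\tilde q(cx+\sqrt{1-c^2}Z)$ a.e. Then $F_{\{0,j\}}$ and $F^*_{\{0,j\}}$ both have the form

$$\mathbb E_x[\tilde q(\xi+cz_0)\tilde q(\xi'+cz_j)],$$

with $x=c^2\rho_j$ and $x=\tilde\rho_j$ respectively. Lemma 1 and (14) give $\tilde\rho_j=c^2\rho_j$ for every $j\ge1$. If $|c|>1$, the same argument with the models interchanged gives the same identity.

Consequently $c_0=|c|$ does not depend on the admissible $f$. For each sign, the functions with $a_k=(\pm c_0)^k\tilde a_k$ for all $k$ form a closed subspace. The union of the two subspaces is dense, so it is the whole space, and hence one of them is the whole space. Applying this to the indicators of a countable generating algebra gives (3), in one order or the other. ∎

### 6.3 Proof of Corollary 1

The event $\{V_0>h(x)\}$ has positive probability and implies $X_0>x$. For $x$ beyond the zeros of $H_k$, we therefore have $\mathbb E[H_k(X_0)I(V_0>h(x))]>0$. Thus Theorem 1 applies, and two models with the same law satisfy (3) in some order.

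Let $E=(\max(h(0),\tilde h(0)),\infty)$. This set has positive probability, and $K(x,E)=\tilde K(x,E)=0$ for $x\le0$. If $|c|<1$, then (3) gives $K(x,E)>0$ for a.e. $x$. If $c=-1$, it gives $K(x,E)=0$ for a.e. $x$. Both are impossible, so $c=1$.

In the subclass, for a.e. $x$, the value $h(x)$ is the largest point of the support of $K(x,\cdot)$. Its mass is $\mathbb P(\Delta_0=1|X_0=x)$. ∎

### 6.4 Proof of Theorem 2

We use a compactness argument in the manner of Le Cam and Schwartz (1960). Identify $\mathcal Y$ with a Borel subset of $[0,1]$, by an increasing homeomorphism when $\mathcal Y=\mathbb R$. Let $f_1,f_2,\dots$ be the continuous piecewise linear maps of $[0,1]$ into itself with rational knots and values. Let $G_1,G_2,\dots$ enumerate the products $\prod_{s=1}^kf_{i_s}(Y_s)$. Let $\hat G_i$ be the average of the observed time shifts of $G_i$, or zero if there are none. For a model $\vartheta$, put

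$$\mathcal D_n(\vartheta)=\sum_i2^{-i}|\hat G_i-\mathbb E_\vartheta G_i| .$$

Let $\Theta_N$ consist of the models with outputs in $[0,1]$ such that

$$\sum_jj^{1/N}\rho_j^2\le N,\qquad \max_{i\le N}|\mathbb E X_0f_i(Y_0)|\ge1/N .\tag{19}$$

These sets increase with $N$. They are compact for $\ell^2$ convergence of $\rho$ together with weak convergence of the law of $(X_0,Y_0)$. Under this convergence the regressions of $f_i(Y_0)$ on $X_0$ converge weak-* in $L^\infty$, as do their tensor products, while the normal densities converge in $L^1$. Hence $\mathbb E_\vartheta G_i$ is continuous in $\vartheta$.

The maximal correlation of two jointly Gaussian vectors equals their largest canonical correlation (Kolmogorov and Rozanov, 1960). So the covariance of $G_i$ with its shift by $t$ tends to zero as $t\to\infty$, uniformly on $\Theta_N$. It follows that $\sup_{\Theta_N}\mathbb E_\vartheta\mathcal D_n(\vartheta)\to0$. Choose $\epsilon_n\to0$ so slowly that this supremum is $o(\epsilon_n)$ for every $N$.

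Take the smallest $N$ for which $\Theta_N$ contains a model with $\mathcal D_n<\epsilon_n$. Take the first such model in a fixed countable dense subset of $\Theta_N$, and report its shape. If there is none, report zero.

The true model belongs to some $\Theta_{N_0}$. With probability tending to one, the selected model also lies in $\Theta_{N_0}$, and its moments are within $2\epsilon_n$ of the true ones in the above distance. By Theorem 1, every limit point of such models has the true shape. The shape is continuous at these limit points, which proves consistency.

For Corollary 1, replace the second condition in (19) by the closed condition that $\mathbb Ef_i(Y_0)\ge1/N$ and $\mathbb E[f_i(Y_0)I(X_0<0)]=0$ for some $i\le N$. The true model satisfies it for large $N$. It implies Assumption 2, and it excludes $|c|<1$ as in Section 6.3. All limit points therefore have the true $g$. ∎

### 6.5 Proof of Theorem 3

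Put $\delta^2=\sum_{j\le J}\|\hat\Gamma_j-\Gamma_j\|^2$. We first show that

$$\mathbb E\delta^2\le CM^3J/n.\tag{20}$$

Let $\xi_1,\dots,\xi_N$ be jointly Gaussian standard normal vectors whose block covariance matrix satisfies $(R_{ii'})\preceq\nu I$. By the block Schur product theorem, the matrix with blocks $(\nu I(i=i')\,\mathrm{Id}-R_{ii'})\otimes R_{ii'}^{\otimes(k-1)}$ is positive semidefinite. Thus $(R_{ii'}^{\otimes k})\preceq\nu I$ for every $k\ge1$. Expanding in Hermite polynomials gives, for square integrable functions $W_i$,

$$\operatorname{Var}\sum_iW_i(\xi_i)\le\nu\sum_i\operatorname{Var}W_i(\xi_i).$$

Since $\nu\ge1$, this remains true when each $W_i$ has its own independent randomization. It extends to Hilbert space values by summing over coordinates.

The pairs $\{t,t+j\}$ split into two families of disjoint pairs. After each pair is standardized, the inequality applies to each family with $\nu=M/(1-|\rho_j|)$. The set where $|\cos(j\lambda)|>\cos(\pi/(4M))$ has length $\pi/M$, and hence $g$-mass at most $1/2$. Therefore $\nu\le CM^3$. Also $\mathbb E\|\phi(Y_0)\|^2\|\phi(Y_j)\|^2\le1$. So the first term of $\hat\Gamma_j$ has Hilbert–Schmidt variance at most $CM^3/n$. The error of the second term is at most $2\|\bar\phi-\mathbb E\phi(Y_0)\|$, whose mean square is at most $4M/n$. This proves (20).

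Now put $m_k=\mathbb E[H_k(X_0)\phi(Y_0)]/\sqrt{k!}$ for $k\ge1$. Mehler's formula, Bessel's inequality and Assumption 4 give

$$\Gamma_j=\sum_{k\ge1}\rho_j^k\,m_k\otimes m_k,\qquad \sum_{k\ge1}\|m_k\|^2\le1,\qquad \langle b_0,m_k\rangle=I(k=1).$$

Hence $B\ge1$, $\Gamma_jb_0=\rho_jm_1$ and $|\rho_j|/B^2\le\|\Gamma_j\|\le|\rho_j|$. At $(b_0,m_1)$, each of the two terms in the $j$th summand of (6) is at most $4B^4\|\hat\Gamma_j-\Gamma_j\|^2$. Therefore

$$\mathcal L(\hat b,\hat m)^{1/2}\le3B^2\delta.\tag{21}$$

We do not need $\hat b$ to be close to $b_0$. It is enough to test the fitted equations against $b_0$. Write $\hat\gamma_j=\hat\gamma_j(\hat b)$, $a=\langle b_0,\hat m\rangle$ and $\beta=\langle m_1,\hat b\rangle$. Since $\Gamma_j$ is self-adjoint,

$$\beta\rho_j-a\hat\gamma_j=\langle b_0,(\Gamma_j-\hat\Gamma_j)\hat b\rangle+\langle b_0,\hat\Gamma_j\hat b-\hat\gamma_j\hat m\rangle .$$

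By (21),

$$\sum_{j\le J}(\beta\rho_j-a\hat\gamma_j)^2\le(4B^3\delta)^2.\tag{22}$$

Consider the event $\delta\le|\rho_l|/(20B^4)$. The second term of (6) and the expansion of $\Gamma_l$ give, respectively,

$$|\hat\gamma_l|\ge\frac{|\rho_l|}{B^2}-4B^2\delta\ge\frac{0.8|\rho_l|}{B^2},\qquad |\hat\gamma_l-\beta^2\rho_l|\le B^2\rho_l^2+B^2\delta\le\frac{0.175|\rho_l|}{B^2}.$$

Thus $\beta^2\ge0.625/B^2$, and $\hat\gamma_l$ has the sign of $\rho_l$. With $\kappa=a/\beta$, inequality (22) yields

$$\sum_{j\le J}(\rho_j-\kappa\hat\gamma_j)^2\le(6B^4\delta)^2\le(0.3\rho_l)^2 .$$

The term $j=l$ shows that $\kappa>0$. For nonzero vectors, $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|y\|$. So on this event

$$\int(\hat g^\circ-g^\circ)^2d\lambda\le\frac4{\rho_l^2}\Big(36B^8\delta^2+\sum_{j>J}\rho_j^2\Big).$$

The complementary event has probability at most $400B^8\,\mathbb E\delta^2/\rho_l^2$, and the loss never exceeds 4. Now (7) follows from (20). ∎

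### 6.6 Proof of Corollary 2

In either class, $|\rho_l|\ge\tau$ bounds $l$. The upper bounds therefore follow from (7) for large $n$.

For the lower bounds, take $\rho_1=\tau$, $\rho_j=\pm\epsilon n^{-1/2}$ for $2\le j\le J$, and $\rho_j=0$ for $j>J$. We have $J=o(\sqrt n)$. For small $\tau,\epsilon$ and large $n$, these spectral densities belong to the class and satisfy $1/2\le2\pi g\le2$.

Changing one sign changes the covariance matrix of $X_1,\dots,X_n$ by at most $8\epsilon^2$ in squared Frobenius norm. The Kullback–Leibler divergence is therefore $O(\epsilon^2)$. The denominator in (4) is the same for all signs and is bounded. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) bounds the maximal MISE from below by a positive constant times $J/n$. ∎
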